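\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\newtheorem{Procedure}{Procedure}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ga}{\mathsf{a}}
\newcommand{\gb}{\mathsf{b}}
\newcommand{\gc}{\mathsf{c}}
\newcommand{\gd}{\mathsf{d}}

\title{One lost dimension rules out polynomial-length identification
of linear switched systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much exact input-output data is needed, in the worst case, to
realize an unknown discrete-time linear switched system of dimension at most
$n$. Call the sum of the nullities of its state-transition matrices the
defect. We prove that for two modes and defect one, every identification
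method needs $2^{\Omega(n^{1/7})}$ samples, even if it is adaptive,
randomized and allowed to reset the system. If non-zero initial states are
admitted, the same bound holds for the number of experiments, however long
they are. For defect zero, a single input of polynomial length is enough.
Thus, with at least two modes, the systems of defect at most $R$ can be
identified from polynomially many samples if and only if $R=0$. The lower
bound uses the length contraction in Grigorchuk's group.
\end{abstract}

\section{Introduction}

This paper is about the amount of data required to construct a realization
of a discrete-time linear switched system (DTLSS). The experimenter chooses
both the switching signal and the continuous input, and sees the output
without noise.

\textbf{Realization from experiments.}
Petreczky, Bako and van Schuppen \cite{PBS} showed that a minimal DTLSS can
be computed from a finite part of a Hankel-matrix. They pointed out that
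filling in this part takes exponentially many experiments, and that one would
prefer to use a single switching sequence. This leads to two questions.
\begin{itemize}
\item Is the cost caused by the algorithm, or by the systems?
\item Which systems can be identified from polynomially many samples?
\end{itemize}

\textbf{Motivation.}
The usual obstruction is a combination lock \cite{Moore,Angluin}, in which a
wrong mode erases the state. Its matrices have kernels of total dimension
about $n$. At the other extreme are the reversible systems, whose
state-transition matrices are invertible. Between the two lie systems which
lose only a few dimensions, for example because one mode resets one
coordinate. It is natural to expect the cost to be exponential in the number
of lost dimensions and polynomial in $n$.

There is a reason for this expectation. If only one dimension is lost, the
states produced by different wrong guesses cannot be merged. They share one
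route to the kernel, and wherever a state can join this route, another state
can leave it. A carefully designed switching signal might therefore recover
from its mistakes. Showing that random switching fails does not exclude this.

\textbf{Contribution of the paper.}
We prove that the expectation is false. We construct two-mode systems of
dimension at most $n$ in which one state-transition matrix is a permutation
matrix and the other is a permutation matrix with a single $1$ deleted.
Identifying them takes $2^{\Omega(n^{1/7})}$ experiments, of any length and
chosen in any way. A variant with zero initial state takes
$2^{\Omega(n^{1/7})}$ samples. If $R$ dimensions may be lost, and $R$ is at
most a small constant times $n$, the exponent becomes $R^{6/7}n^{1/7}$. To
locate the threshold, we also verify that one input of polynomial length
separates all reversible systems of dimension at most $n$. The lower bound is
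the main contribution.

\textbf{Related work.}
Petreczky and Bako \cite{PB} obtained finite persistently exciting inputs for
reversible DTLSSs. These inputs run through exponentially many
Markov-parameters, and require a realization or known inverse inputs.
Finite-sample bounds for particular estimators with random inputs appear in
\cite{RPD,SJFD}. Mason and Girard \cite{MG} proved that a known controllable
reversible system has a controllable switching sequence of length at most
$n(n+1)/2$, and discussed singular modes.

Permutation automata can be explored and learned with polynomially many steps
\cite{AKLLR,RS}. Our examples are permutation automata with one transition
missing. Rational formal power series can be learned efficiently if
counterexamples are supplied \cite{BBBKV}. Recent polynomial-size identity
tests \cite{BLMSSS,Lu} substitute matrices for the variables, which a
switching experiment cannot do. We know of no earlier superpolynomial lower
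bound for designed experiments when the kernels have bounded dimension.

Our main tool is the contraction argument of Grigorchuk \cite{Grig}, in the
weighted form due to Bartholdi \cite{Bar}. Bartholdi and Erschler \cite{BE}
used it to obtain a related sublinear bound, on inverted orbits. We use it to
build a channel that is open, but that no switching signal can use at a high
rate.

\textbf{Outline.}
\S\ref{s:lin} recalls the case of one mode and \S\ref{s:def} fixes the
definitions. The results are stated in \S\ref{s:main}--\S\ref{s:rev}.
\S\ref{s:grig} presents the group-theoretic estimate. The proofs are in
\S\ref{s:proof} and Appendix~\ref{s:app}.

\textbf{Notation.}
The sets of finite words and of non-empty finite words over $X$ are $X^*$ and
$X^+$. Words are applied from left to right. The $j$th unit vector is $e_j$.
Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

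\section{Experiments on linear systems}
\label{s:lin}

Consider $x_{t+1}=Ax_t+Bu_t$, $y_t=Cx_t$, with dimension at most $n$ and $m$
inputs. By the Cayley--Hamilton theorem, applied to the difference of two
such systems, the input-output map is determined by $CA^tx_0$ and $CA^tB$ for
$t<2n$. These are obtained from the free response and $m$ impulse responses,
each of length $2n+1$. The rank of $A$ plays no role. We will see that with a
second mode it becomes decisive.

\section{Linear switched systems}
\label{s:def}

\begin{Definition}[\cite{PBS}]
A DTLSS with modes $Q=\{1,\ldots,D\}$ is a system
\[
 \Sigma:\qquad x_{t+1}=A_{q_t}x_t+B_{q_t}u_t,\qquad y_t=C_{q_t}x_t
\]
with a fixed initial state $x_0$. Here $q_t\in Q$, $u_t\in\RR^m$,
$y_t\in\RR^p$ and $x_t\in\RR^{\dim\Sigma}$. Its input-output map $y_\Sigma$
sends $(q_0,u_0)\cdots(q_t,u_t)$ to $y_t$.
\end{Definition}

\begin{Definition}[Defect]
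The defect of $\Sigma$ is $\sum_{q\in Q}\dim\ker A_q$. A system of defect
zero is called reversible.
\end{Definition}

\begin{Definition}[Experiments and strategies]
An experiment feeds a sequence of pairs $(q,u)$ to $\Sigma$, starting from
$x_0$, and records all outputs exactly. At each step, a strategy either feeds
one more pair, or resets the state to $x_0$ and begins a new experiment, or
stops and returns a DTLSS. Its decisions may depend on all earlier outputs
and on random choices. It \emph{succeeds} if the returned system realizes
$y_\Sigma$. The number of \emph{samples} is the sum of the lengths of the
experiments.
\end{Definition}

No limit is placed on computation. By the realization algorithm of
\cite{PBS}, $(m+1)D^{2n+1}$ experiments of length $2n+1$ suffice for all
systems of dimension at most $n$.

\begin{Example}[Combination lock]
Fix $v_1\cdots v_{n-1}\in\{1,2\}^{n-1}$. Let $A_qe_i=e_{i+1}$ if $i<n$ and
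$q=v_i$, and let $A_qe_i=0$ otherwise. Put $x_0=e_1$, $B_q=0$ and
$C_q=e_n^T$. The output vanishes unless the switching sequence begins with
$v$, so exponentially many experiments are needed. The defect is $n+1$.
\end{Example}

\section{Main result on systems of small defect}
\label{s:main}

\begin{Theorem}[Lower bound]
\label{t:main}
There are absolute constants $c>0$ and $n_0$ with the following property.
For all integers $R\ge1$ and $n\ge n_0R$, there is a finite family of tuples
$(A_1,A_2,e_{\rm in},e_{\rm out})$ of dimension at most $n$ such that
\begin{itemize}
\item $A_1$ is a permutation matrix in which $R$ ones are replaced by zeros,
\item $A_2$ is a permutation matrix and $A_2^2=I$,
\item $e_{\rm in}$ and $e_{\rm out}$ are standard unit vectors,
\end{itemize}
and the two statements below hold. Draw a tuple uniformly from the family,
put $C_1=C_2=e_{\rm out}^T$, and let $\theta=2^{-cR^{6/7}n^{1/7}}$.
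\begin{enumerate}
\item If $x_0=e_{\rm in}$ and $B_1=B_2=0$, then a strategy which makes at
most $E$ experiments, of arbitrary lengths, succeeds with probability at most
$(E+1)\theta$.
\item If $x_0=0$ and $B_1=B_2=e_{\rm in}$, then a strategy which uses at most
$T$ samples succeeds with probability at most $(T+1)\theta$.
\end{enumerate}
\end{Theorem}

The proof is given in \S\ref{s:proof}. The systems have defect $R$, and the
strategy may know the family.

\begin{Remark}[Markov-parameters]
In Part 1, each Markov-parameter in the sense of \cite{PBS} is either zero or
an output of one experiment. So for defect one, a realization algorithm must
read $2^{\Omega(n^{1/7})}$ entries of the Hankel-matrix in the worst case,
however it selects them.
\end{Remark}

\begin{Remark}[Minimality and stability]
The minimization procedure of \cite{PBS} restricts the $A_q$ to an invariant
subspace and then passes to a quotient. The first step does not enlarge
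kernels, and the second does not enlarge cokernels. Hence the bound persists
for minimal systems of defect at most $R$. The proof uses only which outputs
are forced to vanish, so it also applies to the contractions $A_1/2$ and
$A_2/2$.
\end{Remark}

\section{The threshold for polynomial identification}
\label{s:rev}

The next statement shows that the defect in Theorem~\ref{t:main} cannot be
lowered. It is a linear counterpart of the random walk argument of
\cite{AKLLR}, and is proved in Appendix~\ref{s:app}.

\begin{Theorem}[Defect zero]
\label{t:rev}
Let $r=D(m+1)$. For each $n$ there is an input of length
$O(r^2n^5\log(2rn))$ such that any two reversible DTLSSs of dimension at most
$n$ which produce the same outputs along it have the same input-output map.
\end{Theorem}

This is an existence statement about exact data. It makes no claim about
noise or computation time.

\begin{Corollary}
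\label{c:dich}
Fix $D\ge2$, $m,p\ge1$ and $R\ge0$. The DTLSSs of dimension at most $n$ and
defect at most $R$ admit a strategy which uses $n^{O_{D,m,p,R}(1)}$ samples,
for large $n$, and succeeds on each of them with probability at least $2/3$,
if and only if $R=0$.
\end{Corollary}

\section{Grigorchuk's group acting on a path}
\label{s:grig}

For $\ell\ge1$ let $P_\ell=\{0,\ldots,2^\ell-1\}$, and let $\nu(i)$ be the
exponent of $2$ in $i$. We define four permutations of $P_\ell$.
The permutation $\ga$ exchanges $2i$ and $2i+1$ for every $i$. The
permutations $\gb,\gc,\gd$ fix the two end points. For $1\le i<2^{\ell-1}$,
each of them exchanges $2i-1$ and $2i$, except that
\begin{itemize}
\item $\gb$ fixes both points if $\nu(i)\equiv2\pmod3$,
\item $\gc$ fixes both points if $\nu(i)\equiv1\pmod3$,
\item $\gd$ fixes both points if $\nu(i)\equiv0\pmod3$.
\end{itemize}
This is the action of Grigorchuk's group on a level of the binary tree, with
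the vertices arranged along a path. Each of the four permutations is its own
inverse, and the product of two of $\gb,\gc,\gd$ is the third.

Give $\ga,\gb,\gc,\gd$ the weights $3,3,2,1$. For a word $g$ in these
letters, let $\|g\|$ be its total weight, and let
\[
 \mu_\ell(g)=2^{-\ell}\sum_{x\in P_\ell}|g(x)-x|
\]
be its mean displacement. Throughout, $\eta=5/6$.

\begin{Lemma}
\label{l:grig}
For every word $g$ and all $0\le j<\ell$,
\[
 \mu_\ell(g)\le\eta^j\|g\|+4(2^j-1).
\]
\end{Lemma}

Informally, a word can move one chosen point quickly, but it cannot move most
points quickly.

\begin{proof}
We use induction on $j$. A letter has weight at least $1$ and moves a point
by at most $1$, which settles $j=0$. Let $j\ge1$, so $\ell\ge2$.

Cancelling two equal adjacent letters does not increase the weight. Neither
does replacing an adjacent pair of distinct letters from $\{\gb,\gc,\gd\}$ by
the third. So we may assume that in $g$ the letter $\ga$ alternates with
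letters from $\{\gb,\gc,\gd\}$.

Say that $x$ has type $0$ if $x\equiv1,2\pmod4$, and type $1$ otherwise. The
map sending $x$ to its type and to $y=\lfloor x/2\rfloor$ is a bijection onto
$\{0,1\}\times P_{\ell-1}$. The letter $\ga$ changes the type and preserves
$y$. The other letters preserve the type. The pair $\{4i+1,4i+2\}$ has
$y$-values $\{2i,2i+1\}$, the pair $\{4i-1,4i\}$ has $y$-values
$\{2i-1,2i\}$, and $\nu(2i)=\nu(i)+1$. Hence these letters act on $y$ as
follows:
\[
\begin{array}{c|ccc}
 &\gb&\gc&\gd\\ \hline
 \text{type }0&\ga&\ga&\text{identity}\\
 \text{type }1&\gc&\gd&\gb
\end{array}
\]
Let $g_0$ and $g_1$ be the words which act on $y$ when the initial type is
$0$ and $1$, respectively. Each letter $\gb,\gc,\gd$ of $g$ contributes one
entry of its column to $g_0$ and the other to $g_1$. The columns have weights
$5,4,3$, while $\ga\gb,\ga\gc,\ga\gd$ have weights $6,5,4$. Every letter
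$\gb,\gc,\gd$ of $g$ is preceded by $\ga$, unless it is the first letter.
Therefore
\[
 \|g_0\|+\|g_1\|\le\eta(\|g\|+3).
\]
If $x$ has type $\tau$, then $|g(x)-x|\le2|g_\tau(y)-y|+1$. Averaging gives
\begin{align*}
 \mu_\ell(g)&\le\mu_{\ell-1}(g_0)+\mu_{\ell-1}(g_1)+1\\
 &\le\eta^j(\|g\|+3)+8(2^{j-1}-1)+1
 \le\eta^j\|g\|+4(2^j-1).\qedhere
\end{align*}
\end{proof}

\section{Proof of the main results}
\label{s:proof}

Our matrices map unit vectors to unit vectors or to zero. We call the unit
vectors \emph{sites}, and we think of a trajectory starting at a site as a
\emph{particle}. The particle is \emph{erased} when it is mapped to zero.

The plan is as follows. To reach the output, a particle must climb through
many levels. Each level has two identical valves. A secret bit decides which
of them leads upwards, while the other leads through a secret delay to a
drain. On its way down the drain, the particle can be rescued through a valve
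of a lower level. However, valves have low capacity, so only a minority of
the possible arrival times can be rescued. The delay prevents the
experimenter from knowing which time to choose.

Fix $k\ge1$. Let $j$ be the least integer with $\eta^j\le1/(448k)$, let $H$
be the least power of two with $H\ge(2/\eta)^j$, and put
\begin{equation}
\label{e:par}
 s=4H=2^\ell,\qquad W=32ks.
\end{equation}
Then $\ell>j$ and $H$ divides $W$. Since $\eta^{-j}=O(k)$ and
$2<\eta^{-4}$, we have $s=O(k^5)$ and $W=O(k^6)$.

\begin{Definition}[Valve]
A valve has the $4s$ sites $(x,\varphi)$ with $x\in P_\ell$ and
$\varphi\in\{0,1,2,3\}$. Put
$(\gamma_0,\gamma_1,\gamma_2,\gamma_3)=(\ga,\gb,\gc,\gd)$. Mode $2$ maps
$(x,\varphi)$ to $(\gamma_\varphi(x),\varphi)$. Mode $1$ maps $(x,\varphi)$
to $(x,\varphi+1\bmod4)$, except at the \emph{near exit} $(0,3)$ and the
\emph{far exit} $(s-1,3)$, where it makes the particle leave the valve. The
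\emph{near entrance} is $(0,0)$ and the \emph{far entrance} is $(s-1,0)$.
\end{Definition}

A switching sequence containing infinitely many $1$s splits into
\emph{periods} of the form $2\cdots21$, where the run of $2$s may be empty.
A particle can leave a valve only at the end of a period. In the next two
lemmas, an arbitrary such sequence is fixed.

\begin{Lemma}[Capacity of a valve]
\label{l:valve}
Let $J$ consist of $2W$ consecutive periods. At the beginning of each of
them, start a particle at the far entrance of a valve, and follow it until it
first leaves the valve. At most $W/(4k)$ of these particles leave through the
near exit by the end of $J$.
\end{Lemma}

\begin{proof}
Consider a closed copy of the valve, in which mode $1$ maps each exit to the
entrance at the same end. Both modes permute its sites. Put a marker on every
site at the beginning of $J$. While a particle is followed, it travels with
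one marker. Different particles use a given marker during disjoint sets of
periods, since a marker can begin a later period at the far entrance only by
passing through the far exit.

Divide the markers into four classes by their second coordinate. In a class,
the first coordinates run through $P_\ell$. In one period they all undergo
the same permutation, which is the identity or one of $\ga,\gb,\gc,\gd$.
Split $J$ into blocks of $H$ periods. By Lemma~\ref{l:grig}, the absolute net
displacements of all markers over one block add up to at most
\[
 4s\,(3\eta^jH+4\cdot2^j)\le28s\eta^jH.
\]
The sum over all blocks is therefore at most $56s\eta^jW$.

A particle counted in the lemma moves from $x=s-1$ to $x=0$. Outside the
complete blocks contained in its journey it moves by at most $2H=s/2$. So it
accounts for at least $s/2$ of the above sum, and different particles account
for different terms. Their number is at most $112\eta^jW\le W/(4k)$.
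\end{proof}

\begin{Procedure}[The family of systems]
\label{p:net}
Let $K=Rk$. The parameters are $\beta_i\in\{0,1\}$ and
$d_i\in\{1,\ldots,W\}$ for $i=1,\ldots,K$. Level $i$ consists of two valves
$V_i^0,V_i^1$ and a delay line of $d_i$ sites. Write
\[
 U_i=V_i^{\beta_i},\qquad L_i=V_i^{1-\beta_i}.
\]
There is one more site $z$. Mode $2$ fixes $z$ and the sites of the delay
lines. Mode $1$ moves a particle one step along a delay line, and makes the
following connections.
\begin{enumerate}
\item The near exit of $V_i^0$ goes to the near entrance of $V_i^1$.
\item The near exit of $V_i^1$ goes to the far entrance of $U_{i-1}$ if
$i>1$, and to the near entrance of $V_1^0$ if $i=1$.
\item The far exit of $U_i$ goes to the near entrance of $V_{i+1}^0$ if
$i<K$. The far exit of $U_K$ goes to $z$, and $z$ goes to the far entrance of
$U_K$.
\item The far exit of $L_i$ goes to the first site of delay line $i$.
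\item The last site of delay line $i$ goes to zero if $k$ divides $i-1$, and
to the far entrance of $L_{i-1}$ otherwise.
\end{enumerate}
Finally, $e_{\rm in}$ is the near entrance of $V_1^0$, and $e_{\rm out}=z$.
\end{Procedure}

Under mode $1$, no site has two predecessors and exactly $R$ sites go to
zero. Thus $A_1$ and $A_2$ have the form required in Theorem~\ref{t:main}.
The dimension is at most
\begin{equation}
\label{e:size}
 Rk(8s+W)+1\le n_0Rk^7
\end{equation}
for an absolute constant $n_0$.

For all parameter values, some switching sequence steers a particle from
$e_{\rm in}$ to $z$. Indeed, mode $2$ takes it from the near entrance of a
valve to $x=1$. At any $0<x<s-1$, mode $1$ selects any desired $\varphi$, and
some $\gamma_\varphi$ maps $x$ to $x+1$. At $x=s-1$, mode $1$ leads to the far
exit. Also, the word $1111$ leads from the near entrance of $V_i^0$ to that
of $V_i^1$. So the particle can cross $U_1,\ldots,U_K$ in turn.

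Say that a particle started at the far entrance of $L_i$ is \emph{drained} if
it is erased before it leaves any valve through a near exit. A drained
particle visits only the valves $L_h$ and the delay lines with $h\le i$.
Whether it is drained does not depend on the parameters of the levels above
$i$.

\begin{Lemma}[The drain]
\label{l:drain}
Fix the parameters, a level $i$, and periods $t+1,\ldots,t+W$. Start a
particle at the far entrance of $L_i$ at the beginning of each of these
periods. At least $W/2$ of the particles are drained.
\end{Lemma}

\begin{proof}
Follow each particle until it is erased, or leaves through a near exit, or
has spent a total of $W$ periods in valves, whichever happens first. While
followed, it visits only $L_i,L_{i-1},\ldots$ and their delay lines, and at
most $k$ levels are involved. Two followed particles never occupy the same
site at the same time. This is because neither mode merges sites, and a
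followed particle cannot begin a later period at the far entrance of $L_i$.

Put $\Delta_h=d_{h+1}+\cdots+d_i$, with $\Delta_i=0$. Suppose that the
particle started in period $t+\rho$ is followed in $L_h$, having previously
spent $\lambda<W$ periods in valves. The current period is then
$t+\rho+\Delta_h+\lambda$. It belongs to
\[
 J_h=\{t+\Delta_h+1,\ldots,t+\Delta_h+2W\}.
\]
By Lemma~\ref{l:valve} applied to $L_h$ and $J_h$, at most $W/(4k)$ followed
particles leave through the near exit of $L_h$. So at most $W/4$ leave
through near exits in total.

The valve $L_h$ holds at most $4s$ particles in each period of $J_h$. The
total time spent in valves by followed particles is thus at most
$k\cdot4s\cdot2W$ periods. Hence at most $8ks=W/4$ particles accumulate $W$
periods. All the remaining particles are drained.
\end{proof}

\begin{Lemma}
\label{l:key}
Choose all $\beta_i$ and $d_i$ independently and uniformly. For every fixed
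finite or infinite switching sequence, a particle started at $e_{\rm in}$
visits $z$ with probability at most $(3/4)^K$.
\end{Lemma}

\begin{proof}
The event for an infinite sequence is the increasing union of the events for
its prefixes. A finite sequence can be extended by $111\cdots$. So we may
assume that there are infinitely many $1$s.

Let $\mathcal E_i$ be the event that the particle at some time leaves $U_i$
through the far exit, and let $\mathcal E_0$ be the sure event. A visit to
$z$ implies $\mathcal E_K$. It suffices to prove
\begin{equation}
\label{e:step}
 \Pr(\mathcal E_i)\le\tfrac34\Pr(\mathcal E_{i-1}).
\end{equation}

Condition on the parameters of the levels below $i$. Let $Z$ consist of the
sites of these levels and of the valves $V_i^0,V_i^1$. The particle starts in
$Z$. It can reach a site outside $Z$ only through the far exit of $V_i^0$ or
of $V_i^1$, and all other transitions from $Z$ are fixed by the conditioning.
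Therefore the conditioning determines whether the particle ever takes one of
these two exits. If it does, it also determines the first exit taken and the
period $t$ at the end of which this happens.

If neither exit is taken, $\mathcal E_i$ fails. Suppose that one is taken.
Then $\mathcal E_{i-1}$ has occurred. With probability $1/2$, the bit
$\beta_i$ makes the first exit that of $L_i$, and the particle enters delay
line $i$. If $k$ divides $i-1$, it is then erased. Otherwise it is at the far
entrance of $L_{i-1}$ at the beginning of period $t+d_i+1$. The delay $d_i$
is still uniform on $\{1,\ldots,W\}$, and the set of starting periods for
which a particle is drained does not depend on it. By Lemma~\ref{l:drain},
the particle is drained with probability at least $1/2$.

So with conditional probability at least $1/4$, the particle is erased
without ever taking the far exit of $U_i$. This proves \eqref{e:step}.
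\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Use Procedure~\ref{p:net} with $k=\lfloor(n/(n_0R))^{1/7}\rfloor\ge1$. By
\eqref{e:size}, the dimension is at most $n$. Moreover,
$(3/4)^{Rk}\le\theta$ for a suitable absolute constant $c>0$.

By averaging, it is enough to treat deterministic strategies. Run the
strategy while answering every step with the output $0$, and cut the run off
if it would exceed its budget of experiments or samples. Call this the null
run. Its inputs do not depend on the parameters. The real run agrees with it
until a non-zero output appears.

In Part 1, each experiment follows one particle from $e_{\rm in}$. By
Lemma~\ref{l:key}, the inputs of the null run produce a non-zero output with
probability at most $E\theta$. In Part 2, the input $u_t$ adds
$u_te_{\rm in}$ to the state, and this summand then moves as a particle under
the remaining modes of the experiment. There are at most $T$ such particles,
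and all outputs vanish unless one of them visits $z$. This has probability at
most $T\theta$.

If no non-zero output appears, the strategy can succeed only if the null run
returns a system whose input-output map $\hat f$ equals $y_\Sigma$. Suppose
that some member of the family has the map $\hat f$, and fix a word $v$ which
steers its particle from $e_{\rm in}$ to $z$. The response of $\hat f$ after
$v$ is then $1$, where in Part 2 the word $v$ is preceded by a unit impulse
and applied with zero input. Consequently $v$ steers the particle to $z$ in
every member with the map $\hat f$. By Lemma~\ref{l:key},
$\Pr(y_\Sigma=\hat f)\le\theta$. Adding the two bounds finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:dich}]
For $R=0$, apply the input of Theorem~\ref{t:rev} and return any reversible
system of dimension at most $n$ which fits the data. For $R\ge1$, take the
systems of defect one from Part 2 of Theorem~\ref{t:main}. Pad $B_q$ and
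$C_q$ with zeros, and add modes with $A_q=I$, $B_q=0$ and $C_q=0$. The defect
is unchanged. A strategy for the enlarged systems can be simulated on the
original ones without extra samples, so it needs $2^{\Omega(n^{1/7})}$
samples.
\end{proof}

\section{Conclusions}

With at least two modes, a single lost dimension changes the worst-case
amount of exact data needed for realization from polynomial to
$2^{\Omega(n^{1/7})}$. For these systems, the superpolynomial cost noted in
\cite{PBS} cannot be removed by input design, feedback or resets. We do not
claim that the exponent $1/7$ is optimal. For two modes, the upper bound from
\cite{PBS} is $(m+1)2^{O(n)}$, and we leave open whether defect one forces
$2^{\Omega(n)}$ samples.

\appendix
\section{Technical proofs}
\label{s:app}

Let $X$ be an alphabet with $r$ letters. Consider matrices
$(F_\sigma,G_\sigma)_{\sigma\in X}$ defined on $\RR^N$, with every $F_\sigma$
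invertible. Call this family \emph{observable} if no non-zero subspace is
invariant under all $F_\sigma$ and contained in all $\ker G_\sigma$. For
$v=\sigma_1\cdots\sigma_t$, let $O_v$ be the matrix with block rows
$G_{\sigma_i}F_{\sigma_{i-1}}\cdots F_{\sigma_1}$, $i=1,\ldots,t$. The next
proof adapts the concave majorant method of Lov\'asz and Simonovits \cite{LS}
from sets to subspaces.

\begin{Lemma}
\label{l:rand}
Let $L=rN^2(N+1)$. For an observable family and a uniformly random
$v\in X^L$, we have $\ker O_v=\{0\}$ with probability at least $1/2$.
\end{Lemma}

\begin{proof}
Take independent uniform letters $\sigma_1,\sigma_2,\ldots$. Put $S_0=\RR^N$
and $S_t=F_{\sigma_t}(S_{t-1}\cap\ker G_{\sigma_t})$. Then
$\dim S_t=\dim\ker O_{\sigma_1\cdots\sigma_t}$. For $0<\lambda<1$ and a
subspace $Y$, define
\[
 \Phi(Y)=\sum_{t\ge0}\lambda^t\,\mathbb E\dim(S_t\cap Y),\qquad
 Y_\sigma=\ker G_\sigma\cap F_\sigma^{-1}Y.
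\]
The dimension formula and the recursion for $S_t$ give, respectively,
\begin{gather*}
 \Phi(Y)+\Phi(Y')\le\Phi(Y\cap Y')+\Phi(Y+Y'),\\
 \Phi(Y)=\dim Y+\frac\lambda r\sum_\sigma\Phi(Y_\sigma).
\end{gather*}
Let $\psi$ be the least non-decreasing concave function on the non-negative
integers with $\psi(\dim Y)\ge\Phi(Y)$ for all $Y$. It vanishes at $0$ and is
constant from $N$ on. Put $\delta_i=2\psi(i)-\psi(i-1)-\psi(i+1)$.

Suppose $\delta_i>0$. Then $\psi(i)=\Phi(Y)$ for some $Y$ of dimension $i$,
since otherwise $\psi(i)$ could be lowered. Let
$a_\sigma=i-\dim(Y\cap Y_\sigma)$. As $\dim Y_\sigma\le i$, we have
$\dim(Y+Y_\sigma)\le i+a_\sigma$. By observability, some $a_\sigma$ is at
least $1$. Hence
\[
 2\psi(i)\le N+\frac1r\sum_\sigma
 \bigl(\psi(i-a_\sigma)+\psi(i+a_\sigma)\bigr)
 \le N+2\psi(i)-\frac{\delta_i}{r}.
\]
Thus $\delta_i\le rN$ for all $i\ge1$, and
$\psi(N)=\sum_{i=1}^Ni\delta_i\le L/2$. Letting $\lambda\to1$ yields
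$\sum_t\mathbb E\dim S_t\le L/2$. The dimensions do not increase, so
$\mathbb E\dim S_L\le1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:rev}]
Let $X=Q\times\{0,e_1,\ldots,e_m\}$ and $N=2n+1$. We first find a word $w$
with $\ker O_w=\{0\}$ for every observable family of dimension at most $N$,
by double sampling \cite{HW}.

Adding a direct summand with $F_\sigma=G_\sigma=I$, we may assume that the
dimension is $N$. Since only their kernels matter, we may take the $G_\sigma$
to be $N\times N$. For $v\in X^L$, the function $\pi_v=\det(O_v^TO_v)$ is
then a polynomial of degree at most $2NL$ in $P=2rN^2$ variables. We use the
following result of \cite{RBG}: for $M$ polynomials of degree at most $d$ in
$P$ variables, the set of those which vanish at a point takes at most
$\binom{Md+P}{P}\le(Md+1)^P$ values as the point varies.

Draw $v_1,\ldots,v_\kappa,v'_1,\ldots,v'_\kappa$ independently and uniformly
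from $X^L$. Let $\alpha$ be the probability that all $\pi_{v_i}$ vanish at
some common observable family. In that case fix such a family. By
Lemma~\ref{l:rand}, with probability at least $1/2$, at least $\kappa/2$ of
the $\pi_{v'_i}$ are non-zero at it. Now exchange the two words of each pair
$(v_i,v'_i)$ with probability $1/2$, independently. This does not change the
distribution. Given the words, a fixed pattern of vanishing has the form just
described after the exchanges with probability at most $2^{-\kappa/2}$.
Therefore
\[
 \alpha\le2\,(4\kappa NL+1)^P\,2^{-\kappa/2},
\]
which is less than $1$ for some $\kappa=O(rN^2\log(2rN))$. Choose the $v_i$
so that at every observable family some $\pi_{v_i}$ is non-zero. Since the
$F_\sigma$ are invertible, $w=v_1\cdots v_\kappa$ satisfies $\ker O_w=\{0\}$.
Its length is $\kappa L=O(r^2n^5\log(2rn))$.

Let $\Sigma,\Sigma'$ be reversible and of dimension at most $n$. For
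$\sigma=(q,u)\in X$ put
\begin{align*}
 F_\sigma(x,x',\xi)&=(A_qx+\xi B_qu,\ A'_qx'+\xi B'_qu,\ \xi),\\
 G_\sigma(x,x',\xi)&=C_qx-C'_qx'.
\end{align*}
The maps $F_\sigma$ are invertible. Let $\mathcal N$ be the largest subspace
which is invariant under them and contained in all $\ker G_\sigma$. The
quotient by $\mathcal N$ is an observable family. If the outputs of $\Sigma$
and $\Sigma'$ agree along $w$, then $(x_0,x'_0,1)\in\mathcal N$. Hence
$y_\Sigma$ and $y_{\Sigma'}$ agree on $X^+$. For a fixed switching sequence,
both maps are affine in $(u_0,\ldots,u_t)$, so they agree everywhere.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AKLLR} R.~Aleliunas, R.~M. Karp, R.~J. Lipton, L.~Lov\'asz and
C.~Rackoff. Random walks, universal traversal sequences, and the complexity
of maze problems. \emph{Proc. 20th FOCS}, 218--223, 1979.

\bibitem{Angluin} D.~Angluin. A note on the number of queries needed to
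identify regular languages. \emph{Information and Control} 51:76--87, 1981.

\bibitem{Bar} L.~Bartholdi. The growth of Grigorchuk's torsion group.
\emph{Int. Math. Res. Notices} 1998(20):1049--1054.

\bibitem{BE} L.~Bartholdi and A.~Erschler. Growth of permutational
extensions. \emph{Invent. Math.} 189:431--455, 2012.

\bibitem{BBBKV} A.~Beimel, F.~Bergadano, N.~H. Bshouty, E.~Kushilevitz and
S.~Varricchio. Learning functions represented as multiplicity automata.
\emph{J. ACM} 47:506--530, 2000.

\bibitem{BLMSSS} S.~Bhardwaj, F.~Lakhani, P.~Mukhopadhyay, R.~Saptharishi,
P.~Shastri and A.~K. Sinhababu. Hitting sets from derivations: Waring rank
and noncommutative ABPs. arXiv:2609.34436, 2026.

\bibitem{Grig} R.~I. Grigorchuk. Degrees of growth of finitely generated
groups and the theory of invariant means. \emph{Izv. Akad. Nauk SSSR Ser.
Mat.} 48:939--985, 1984.

\bibitem{HW} D.~Haussler and E.~Welzl. $\varepsilon$-nets and simplex range
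queries. \emph{Discrete Comput. Geom.} 2:127--151, 1987.

\bibitem{LS} L.~Lov\'asz and M.~Simonovits. The mixing rate of Markov chains,
an isoperimetric inequality, and computing the volume. \emph{Proc. 31st
FOCS}, 346--354, 1990.

\bibitem{Lu} Z.~Lu. Explicit matrix hitting points for noncommutative
algebraic branching programs. arXiv:2610.37677, 2026.

\bibitem{MG} P.~Mason and A.~Girard. Controllable sequences of minimal length
for discrete-time switched linear control systems. arXiv:2507.04731, 2025.

\bibitem{Moore} E.~F. Moore. Gedanken-experiments on sequential machines. In
\emph{Automata Studies}, 129--153. Princeton University Press, 1956.

\bibitem{PB} M.~Petreczky and L.~Bako. On the notion of persistence of
excitation for linear switched systems. arXiv:1103.1349, 2011.

\bibitem{PBS} M.~Petreczky, L.~Bako and J.~H. van Schuppen. Realization
theory of discrete-time linear switched systems. arXiv:1103.1343, 2011.

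\bibitem{RPD} D.~R\'acz, M.~Petreczky and B.~Dar\'oczy. A finite-sample bound
for identifying partially observed linear switched systems from a single
trajectory. arXiv:2503.13766, 2025.

\bibitem{RS} R.~L. Rivest and R.~E. Schapire. Inference of finite automata
using homing sequences. \emph{Information and Computation} 103:299--347,
1993.

\bibitem{RBG} L.~R\'onyai, L.~Babai and M.~K. Ganapathy. On the number of
zero-patterns of a sequence of polynomials. \emph{J. Amer. Math. Soc.}
14:717--735, 2001.

\bibitem{SJFD} Y.~Sattar, Y.~Jedra, M.~Fazel and S.~Dean. Finite sample
identification of partially observed bilinear dynamical systems.
arXiv:2501.07652, 2025.

\end{thebibliography}
\end{document}
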